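# Exact scaling function at the condensation transition of the classical $1d$ Coulomb gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard wall pushed into a harmonically trapped one-dimensional Coulomb gas produces two third-order transitions: one when it meets the gas, and one when all $N$ charges have condensed on it. We determine the scaling function of the second transition for every fixed coupling $\alpha>0$. It is a regularized Laplace transform of the spectral determinant of the quantum Toda oscillator, and it also governs condensation in every uniformly convex $C^2$ trap. For the harmonic trap, we obtain the whole left large deviation tail of the rightmost charge up to a factor $1+o(1)$. In the left tail of the limiting edge distribution, a periodic function takes the place of the Tracy–Widom constant. We compute its Fourier coefficients and prove that it is non-constant for every $\alpha>0$.

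---

The distribution of the extreme particle in a repulsive gas measures the free energy cost of compressing the gas with a wall. For Dyson's log-gas this free energy has one third-order transition, and the Tracy–Widom (TW) distribution [1] describes the crossover through it [2]. The left tail of this distribution is known down to its constant prefactor. For $\beta=2$ it reads $\mathcal F_2(-t)\sim 2^{1/24}e^{\zeta'(-1)}t^{-1/8}e^{-t^3/12}$ [3]. Throughout, $\sim$ means that the ratio tends to $1$.

Dhar, Kundu, Majumdar, Sabhapandit and Schehr [4,5] studied the same problem for the one-dimensional one-component plasma (1dOCP). Its Boltzmann weight is $e^{-\mathcal E}$, with

$$\mathcal E=N^2\sum_{i=1}^N V(x_i)-\alpha N\sum_{i\ne j}|x_i-x_j|,\qquad V(x)=\frac{x^2}{2}. \tag{1}$$

Let $Z_N(w)$ be the integral of $e^{-\mathcal E}$ over $(-\infty,w]^N$, so that $Q(w,N)=Z_N(w)/Z_N(\infty)=\mathrm{Prob}(x_{\max}\le w)$. They found that near $w=2\alpha$ this probability approaches $F_\alpha(N(w-2\alpha)+2\alpha)$. The distribution function $F_\alpha$ solves an eigenvalue equation going back to Baxter [6],

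$$F_\alpha'(x)=A(\alpha)\,e^{-x^2/2}F_\alpha(x+4\alpha). \tag{2}$$

They also obtained its leading left tail $e^{-|x|^3/24\alpha+O(x^2)}$, and the term of order $N^3$ in $\ln Q$ for $w<2\alpha$. This term has a second third-order singularity at $w=-2\alpha$, where the last charges reach the wall. The log-gas has no such transition.

Later work established edge limits for related jellium models [7] and expressed bulk observables through $F_\alpha$ [8]. Complete condensation on a wall has also been analyzed in higher dimensions, at the level of the equilibrium measure [9]. These results leave a natural question. If $F_\alpha$ describes the crossover through the first transition, which function describes the second?

In this Letter we find this function exactly. We fix $\alpha>0$ and introduce

$$\kappa=8\alpha^2,\qquad n=\frac{N(w+2\alpha)}{4\alpha},\qquad s=N-n. \tag{3}$$

For $|w|<2\alpha$, about $s$ charges lie on the wall and $n$ remain in the bulk. The two critical windows are $s=O(1)$ and $n=O(1)$, and the argument of $F_\alpha$ is $2\alpha-4\alpha s$. We also need the constants

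$$\ell=\ln\frac{2\alpha}{A(\alpha)}-\frac{2\alpha^2}{3},\qquad b=\int_{\mathbb R}F_\alpha'(x)F_\alpha(4\alpha-x)\,dx .$$

The answer involves a single quantum particle in the Toda potential,

$$H=-\kappa\frac{d^2}{du^2}+\kappa e^{u}-u\quad\text{on }L^2(\mathbb R). \tag{4}$$

For $E\in\mathbb C$, define a solution $\chi$ of $H\chi=E\chi$ and a number $\Delta(E)$ by

$$\chi(u,E)\underset{u\to-\infty}{\sim}\kappa^{-1/3}\mathrm{Ai}\Big(-\frac{u+E}{\kappa^{1/3}}\Big),\qquad \Delta(E)=\lim_{u\to+\infty}\frac{\chi(u,E)}{I_0(2e^{u/2})}, \tag{5}$$

where $I_\nu$ is the modified Bessel function. We will see that $\Delta$ is entire and vanishes exactly at the eigenvalues of $H$, so we call it the spectral determinant. The scaling function is

$$G(n)=\lim_{\varepsilon\downarrow0}\int_{\mathbb R}\Delta(E)\,e^{nE-\varepsilon E^2}\,dE. \tag{6}$$

For $n<0$ the integral converges absolutely at $\varepsilon=0$.

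**Result 1.** *The limit (6) exists and is positive for all real $n$, and it extends to an entire function. Put $m=\max(-n,0)$ and $\sigma=\min(s,N)$. In the harmonic trap, uniformly over all $(w,N)$ with $\sigma\ge2$,*

$$Q(w,N)=\frac{b\,e^{-\ell N-\kappa s^3/3}}{\Gamma(s+1-m)\,\Gamma(s+1+m)}\;G(n)\;e^{O(\ln\sigma/\sigma)}. \tag{7}$$

This one formula covers the pushed phase, the condensation window and the condensed phase. Its matching with the two phases is described by the tails of $G$.

**Result 2.** *There is a smooth positive function $P(n)=\sum_{k\in\mathbb Z}p_ke^{2\pi ikn}$ such that*

$$G(n)\sim\begin{cases}e^{\kappa|n|^3/3}\,\Gamma(1+2|n|), & n\to-\infty,\\[2pt] b^{-1}e^{\ell n}P(n), & n\to+\infty,\end{cases} \tag{8}$$

*and, as $s\to+\infty$,*

$$F_\alpha(2\alpha-4\alpha s)=\frac{e^{-\kappa s^3/3-\ell s}}{\Gamma(s+1)^2}\;P(-s)\;e^{O(\ln s/s)}. \tag{9}$$

*The numbers $\Delta_k=\Delta(\ell+2\pi ik)$ are nonzero, and*

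$$p_k=\frac{2\pi i}{\kappa}\,\Delta_k\sum_{j\ge k}\frac1{\Delta_j\Delta_{j+1}},\qquad\sum_{j\in\mathbb Z}\frac1{\Delta_j\Delta_{j+1}}=0. \tag{10}$$

*No two consecutive $p_k$ vanish. In particular, $P$ is not constant.*

Thus the prefactor in the left tail of $F_\alpha$ keeps oscillating, with a period of one interparticle spacing. This reflects the crystalline order of the 1dOCP [10]. The oscillation is large at strong coupling: for fixed $|n|<1/2$ and $\kappa\to\infty$,

$$\ln P(n)=\kappa\Big(\frac n{12}-\frac{n^3}3\Big)+O(\ln\kappa). \tag{11}$$

The second identity in (10) is an exact condition on Baxter's eigenvalue $A(\alpha)$ in terms of the Toda oscillator. Also, since $P(n)=P(-s)$, Eqs. (7)–(9) and the convergence (16) below give $Q(w,N)\sim F_\alpha(2\alpha-4\alpha s)$ whenever $N\to\infty$ and $n\to+\infty$. The edge law therefore has vanishing *relative* error across the whole pushed phase.

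Finally, $G$ depends on the trap only through its curvature at the condensation point.

**Result 3.** *Let $V$ in (1) be any $C^2$ function with $\inf V''>0$. Define $w_c$ by $V'(w_c)=-2\alpha$, and take $\kappa=8\alpha^2/V''(w_c)$ in (4)–(6). For fixed real $n$, place the wall where $V'(w)=-2\alpha+4\alpha n/N$. Then, as $N\to\infty$,*

$$Z_N(w)\sim\frac{N^{2n}e^{-N^3V(w)}}{N!\,(2\alpha N)^N}\;e^{\kappa n^3/3}G(n). \tag{12}$$

Several ingredients have precedents. Asymptotically periodic solutions of delay equations were studied by de Bruijn [11], and oscillating constants occur in hole probabilities of two-dimensional plasmas [12]. Schrödinger equations for $1d$ Coulomb systems go back to Edwards and Lenard [13]. Relating solutions at shifted complex energies is a standard device of the ODE/IM correspondence [14]. To our knowledge, the function $G$, its link with (4), and the determination of $P$ are new.

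We now derive these results. The supporting proofs are in Secs. I–VI of the supplementary material. The trap is harmonic everywhere except in Sec. VI.

*Exact recursion.* As in [4,6], we order the charges and complete the square. With $t_j=N(x_j+2\alpha)/4\alpha$, this gives $Q=Y_N(n)/Y_N(\infty)$, where $Y_0=1$ and

$$Y_N(n)=\int_{t_1<\dots<t_N<n}e^{-\kappa\sum_j(t_j-j+1/2)^2}dt .$$

Set $\eta_j=\kappa(n-t_j)$ and use $\sum_{j=1}^N(j-\frac12-n)^2=(s^3+n^3)/3-N/12$. Then

$$Y_N(n)=\Big(\frac{e^{\kappa/12}}{\kappa}\Big)^Ne^{-\kappa s^3/3}\,v_N(n),\qquad v_N(n)=e^{-\kappa n^3/3}M_N(n), \tag{13}$$

where $M_0=1$ and

$$M_N(n)=\int_{\eta_1>\dots>\eta_N>0}e^{-\sum_j[(2j-1-2n)\eta_j+\eta_j^2/\kappa]}\,d\eta. \tag{14}$$

These functions are entire in $n$. The identity $Y_N'(n)=e^{-\kappa(s-1/2)^2}Y_{N-1}(n)$ becomes

$$v_N'(n)+\kappa(N-n)^2v_N(n)=\kappa\,v_{N-1}(n), \tag{15}$$

which also holds for $N=0$ with $v_{-1}=0$. In Sec. I we prove that

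$$Q(w,N)=b_N\,e^{-\ell N-\kappa s^3/3}v_N(n),\qquad \sup_w|Q(w,N)-F_\alpha(2\alpha-4\alpha s)|\to0, \tag{16}$$

where $b_N$ is independent of $w$ and tends to $b>0$ exponentially fast. We also prove there that $F_\alpha>0$.

*Condensation regime.* We keep $n$ fixed and add charges one at a time. For $N\ge0$ with $N>n-1$, define

$$G_N(n)=\Gamma(s+1-m)\,\Gamma(s+1+m)\,v_N(n).$$

Writing $r_N=v_N'/v_N$, Eq. (15) gives

$$\frac{G_{N-1}(n)}{G_N(n)}=1+\frac{r_N(n)+\kappa m^2}{\kappa(s^2-m^2)}. \tag{17}$$

The pressure on the wall is $Y_N'/Y_N=\kappa s^2+r_N$. In Sec. II we use its monotonicity and a maximum principle to show that

$$0\le r_N+\kappa m^2\le\sum_{j=1}^N\frac2{j+2m}\qquad(n\le0), \tag{18}$$

$$-\kappa\,\mathrm{dist}(n,\mathbb Z)^2\le r_N\le\rho(s)\qquad(0\le n\le N), \tag{19}$$

where $\rho(s)=C_\kappa+4\operatorname{arsinh}s$ and $C_\kappa=3+(\kappa+5)^2/(2\kappa)$.

The logarithm of (17) is therefore $O(\ln\sigma/\sigma^2)$, uniformly for $\sigma\ge2$. At fixed $n$, $\sigma$ increases by one with $N$. Summing over $N$ shows that $G_N(n)$ has a positive limit $G(n)$, with

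$$G_N(n)=G(n)\,e^{O(\ln\sigma/\sigma)}. \tag{20}$$

Together with (16), this proves (7) for this limit $G$. We identify it with (6) below.

For $n=-m<0$ we have $G_0=e^{\kappa m^3/3}\Gamma(1+2m)$. By (17), (18) and $\ln(1+x)\le\sqrt x$,

$$0\le\ln\frac{G_0}{G}\le\sum_{N\ge1}\frac{2\ln(1+N/2m)}{\kappa N(N+2m)}\le\frac{\pi}{\kappa m}.$$

This is the first line of (8).

For fixed real $n$, Eq. (20) and Stirling's formula also give

$$J_N(n):=N!^2N^{-2n}M_N(n)\longrightarrow J(n):=e^{\kappa n^3/3}G(n). \tag{21}$$

Each $J_N$ is the Laplace transform of a positive measure. It is thus convex on $\mathbb R$ and satisfies $|J_N(n)|\le J_N(\mathrm{Re}\,n)$. By Vitali's theorem, (21) holds locally uniformly in $\mathbb C$. Hence $G$ is entire and $|J(n)|\le J(\mathrm{Re}\,n)$.

*Toda oscillator.* To compute $G$, take $c>0$ and form the generating function

$$\chi(u,E)=\sum_{N\ge0}\chi_N,\qquad \chi_N=\frac1{2\pi i}\int_{\mathrm{Re}\,n=-c}v_N(n)\,e^{u(N-n)-En}\,dn. \tag{22}$$

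Dropping the quadratic term in (14) and integrating over the gaps $\eta_j-\eta_{j+1}$, with $\eta_{N+1}=0$, gives

$$|v_N(-c+iy)|\le e^{\kappa c^3/3-\kappa cy^2}\,\frac{\Gamma(2c+1)}{N!\,\Gamma(N+2c+1)}. \tag{23}$$

So $\chi$ is entire in $(u,E)$ and independent of $c$. By (15) and an integration by parts,

$$\kappa\,\partial_u^2\chi_N=\kappa e^u\chi_{N-1}-(u+E)\chi_N .$$

Summing over $N$ gives $H\chi=E\chi$.

The term $\chi_0$ is exactly the Airy function in (5), and it dominates as $u\to-\infty$. As $u\to+\infty$ the sum is carried by large $N$, where (21) applies. Both limits are justified in Sec. III, which yields

$$\Delta(E)=\frac1{2\pi i}\int_{\mathrm{Re}\,n=-c}G(n)\,e^{-En}\,dn. \tag{24}$$

Inverting this transform (also in Sec. III) gives (6) and completes the proof of Result 1.

*Oscillating tails.* Define

$$f(s)=e^{\ell s+\kappa s^3/3}F_\alpha(2\alpha-4\alpha s),\qquad h(s)=\Gamma(s+1)^2f(s),\qquad L(n)=\ln\big[b\,e^{-\ell n}G(n)\big].$$

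By (16), locally uniformly in $s>-1$,

$$h(s)=\lim_{N\to\infty}b\,e^{-\ell(N-s)}G_N(N-s). \tag{25}$$

Combining this with (20) gives, for every integer $S\ge2$,

$$\limsup_{N\to\infty}\ \sup_{S\le s\le S+1}|L(N-s)-\ln h(s)|=O(\ln S/S).$$

Since $S$ is arbitrary, the functions $\theta\mapsto L(k-\theta)$ on $[0,1]$ form a uniformly Cauchy sequence as the integer $k$ grows. Their limit extends to a continuous $1$-periodic function, which we call $\ln P(-\theta)$. This proves the second line of (8). The same estimate then gives (9).

To determine $P$, we rewrite (2) as

$$f'(s)=(\ell+\kappa s^2)f(s)-\kappa f(s-1).$$

By (9) and $F_\alpha\le1$, the function $f$ decays faster than any exponential in both directions. Hence $\psi(u)=\int_{\mathbb R}f(s)e^{us}ds$ is entire, and it satisfies

$$H\psi=\ell\,\psi. \tag{26}$$

Thus the two transitions correspond to two solutions of the same equation, and we can take their Wronskian $W(y,\tilde y)=y\tilde y'-y'\tilde y$.

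For a solution $y$ of $Hy=Ey$, let

$$c_k(y)=\lim_{u\to+\infty}\frac{y(u+2\pi ik)}{I_0(2e^{u/2})}.$$

In Sec. IV we show that these limits exist and that any two solutions satisfy

$$c_k(y)\,c_{k+1}(\tilde y)-c_{k+1}(y)\,c_k(\tilde y)=2\pi i\,W(y,\tilde y). \tag{27}$$

We also show there that $c_k(\psi)=p_k$ and $W(\chi(\cdot,\ell),\psi)=-1/\kappa$. From (22) we have $\chi(u+2\pi i,E)=\chi(u,E+2\pi i)$, so $c_k(\chi(\cdot,\ell))=\Delta_k$. Therefore

$$\Delta_{k+1}\,p_k-\Delta_k\,p_{k+1}=\frac{2\pi i}{\kappa}\qquad(k\in\mathbb Z). \tag{28}$$

In particular, $p_k$ and $p_{k+1}$ cannot both vanish.

It remains to solve (28). On the real axis $\psi>0$ and $\psi''>0$, so (26) forces $\kappa e^u-u>\ell$ for all $u$. Hence $\ell$ lies below the spectrum of $H$, and $\Delta(\ell)\neq0$. The function $\Delta$ is real on $\mathbb R$, has order at most $3/2$, and has infinitely many zeros $E_j$, all real (Secs. III and IV). Hadamard's factorization gives

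$$|\Delta(\ell+iy)|^2=\Delta(\ell)^2\prod_j\Big(1+\frac{y^2}{(E_j-\ell)^2}\Big).$$

So $|\Delta_k|$ increases with $|k|$, faster than any power. Divide (28) by $\Delta_k\Delta_{k+1}$ and telescope. Since the $p_k$ are bounded, we obtain both identities in (10). Finally, $|p_{\pm k}|\le(2\pi/\kappa)\sum_{j>k}|\Delta_j|^{-1}$ for $k\ge0$, so $P$ is smooth. This proves Result 2.

*Conclusion.* Both transitions of the pushed 1dOCP are governed by the Toda oscillator. The Laplace transform of its spectral determinant is the scaling function of condensation. Its values at the complex energies $\ell+2\pi ik$ give the periodic factor that persists through the pushed phase and into the tail of the edge law. We have not determined whether an individual $p_k$ can vanish at special couplings. The corresponding crossover for the higher-dimensional condensation transitions of [9] is also left open.

## Supplementary material

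### I. Central regime

We prove (16), including the existence of the limit $F_\alpha$ obtained in [4]. Put

$$g(x)=e^{-\kappa x^2},\qquad T\phi(x)=\int_{-\infty}^xg(y)\phi(y+1)\,dy,\qquad D_N(x)=Y_N(N-\tfrac12+x).$$

Then $D_N=T^N1$ and $Q=D_N(\frac12-s)/D_N(\infty)$. Introduce the partition functions of hard rods,

$$R_k(x)=\int_{y_1>x,\ y_{i+1}>y_i+1}\prod_{i=1}^kg(y_i)\,dy_i,\qquad\Xi(x,z)=\sum_{k\ge0}(-z)^kR_k(x),$$

with $R_0=1$, and write $\Xi(z)=\Xi(-\infty,z)$. Since $R_k\le(\int g)^k/k!$, the series is entire in $z$, uniformly in $x$. By iteration, it is the unique bounded solution of $\phi(x)=1-z\int_x^\infty g(y)\phi(y+1)dy$.

For small $z$, the series $\sum_Nz^ND_N(x)$ divided by its value at $x=+\infty$ solves this equation. The series equals $1$ at $x=-\infty$, so

$$\sum_{N\ge0}z^ND_N(x)=\frac{\Xi(x,z)}{\Xi(z)}. \tag{S1}$$

This is a continuum form of the Cartier–Foata inversion formula [15].

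Let $z_0$ be the radius of convergence at $x=+\infty$. Restricting to $j-1<t_j<j$, or dropping the ordering, gives

$$\int_{-1/2}^{1/2}g\le\frac1{z_0}\le\int_{\mathbb R}g. \tag{S2}$$

By Pringsheim's theorem, $z_0$ is a zero of $\Xi$ of least modulus. Put $F(x)=\Xi(x,z_0)$. By (S1), $\Xi(x,z)$ is nondecreasing in $x$ for $0<z<z_0$. So $F$ is a continuous distribution function, and $F=z_0TF$. If $F(x)=0$, this equation gives $F(x+1)=0$, and iterating contradicts $F(\infty)=1$. Hence $F>0$.

The zero $z_0$ is simple. Indeed, marking one rod and reflecting those on its left gives

$$kR_k(-\infty)=\sum_{i+j=k-1}\int g(y)R_i(1+y)R_j(1-y)\,dy,$$

and therefore

$$-z_0\Xi'(z_0)=\int F'(y)F(1-y)\,dy>0. \tag{S3}$$

There is no other zero with $|z|=z_0$. At any zero on this circle, $\phi=\Xi(\cdot,z)$ satisfies $\phi=zT\phi$, so $|\phi|\le z_0T|\phi|$. By Fubini's theorem, the positive weight $\nu(x)=g(x-1)F(2-x)$ satisfies $\int\nu\,z_0T|\phi|=\int\nu|\phi|$. Hence $|\phi|=z_0T|\phi|$ everywhere. At $x=+\infty$ this reads $|\int g\,\phi(\cdot+1)|=\int g\,|\phi(\cdot+1)|$, so $\phi$ has constant argument. Since $\phi(\infty)=1$, we get $\phi\ge0$, and then $z>0$.

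Extracting the pole at $z_0$ from (S1) now gives, for some $\delta>0$ and uniformly in $x$,

$$D_N(x)=\frac{z_0^{-N}}{-z_0\Xi'(z_0)}\big[F(x)+O(e^{-\delta N})\big].$$

Thus the limit law exists, with $F_\alpha(4\alpha x)=F(x)$, and it satisfies (2) with $4\alpha A(\alpha)=z_0$. Consequently $e^{-\ell}=z_0e^{\kappa/12}/\kappa$, and (S3) equals $b$. Equation (13) gives (16) with $b_N=z_0^{-N}/D_N(\infty)$.

### II. Bounds on the pressure

Let $\Pi_N=Y_N'/Y_N=\kappa s^2+r_N\ge0$. For $N\ge1$, Eq. (15) gives $\Pi_N=\kappa v_{N-1}/v_N>0$, and hence

$$\Pi_N'=\Pi_N\,(r_{N-1}-r_N). \tag{S4}$$

The integrand defining $Y_N$, including the indicator of its domain, is log-concave in $(t,n)$. Marginals of log-concave functions are log-concave [16], so $\Pi_N'\le0$. On the other hand $M_N$ is log-convex, so (13) gives $\Pi_N'\ge-2\kappa N$. Therefore

$$0\le r_N-r_{N-1}\le\frac{2\kappa N}{\Pi_N}. \tag{S5}$$

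For $n=-m\le0$, this gives $r_j\ge r_0=-\kappa m^2$, that is, $\Pi_j\ge\kappa j(j+2m)$. Summing (S5) proves (18).

For $0\le n\le N$, let $j\le N$ be an integer nearest to $n$. Then $r_N\ge r_j\ge-\kappa(j-n)^2$, which is the lower bound in (19).

For the upper bound, we first note that for every real $s$,

$$[\kappa s^2+\rho(s)]\,[\rho(s)-\rho(s-1)]\ \ge\ \frac{4(\kappa s^2+C_\kappa-4|s|)}{|s|+2}\ >\ 2\kappa|s|+4\ \ge\ 2\kappa s+\rho'(s). \tag{S6}$$

The middle inequality is equivalent to $2\kappa s^2-4(\kappa+5)|s|+4C_\kappa-8>0$, which holds by the choice of $C_\kappa$. The first then follows from $|\operatorname{arsinh}s|\le|s|$ and $\rho(s)-\rho(s-1)\ge4/(|s|+2)$. In particular $\kappa s^2+\rho(s)>0$.

We claim that $r_N(n)<\rho(N-n)$ for all real $n$. For $N=0$ this is the positivity just noted. Assume it for $N-1$. By (18), it holds for $N$ when $n$ is sufficiently negative. If it fails somewhere, then at the first point of equality $r_N'\ge-\rho'(s)$. But at that point (S4) and (S6) give

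$$r_N'=\Pi_N(r_{N-1}-r_N)+2\kappa s\le[\kappa s^2+\rho(s)][\rho(s-1)-\rho(s)]+2\kappa s<-\rho'(s).$$

This contradiction proves the claim, and with it (19).

### III. The spectral determinant

The Gaussian integral needed with (23) is

$$\beta_c(E)=\frac1{2\pi}\int_{\mathrm{Re}\,n=-c}\big|e^{-\kappa n^3/3-En}\big|\,|dn|=\frac{1}{\sqrt{4\pi\kappa c}}\exp\Big[\frac{\kappa c^3}3+c\,\mathrm{Re}\,E+\frac{(\mathrm{Im}\,E)^2}{4\kappa c}\Big].$$

*The limit $u\to-\infty$.* The Airy integral gives $\chi_0=\kappa^{-1/3}\mathrm{Ai}(-(u+E)/\kappa^{1/3})$. By (23),

$$|\chi-\chi_0|\le\beta_c(u+E)\sum_{N\ge1}\frac{e^{uN}}{N!^2}.$$

Choose $c=\sqrt{-u/\kappa}$. The standard asymptotics of $\mathrm{Ai}$ give $\beta_c(u+E)\sim|\chi_0|$, so $\chi=\chi_0\,[1+O(e^u)]$. Thus (22) has the normalization (5). It is the only such solution, because a potential bounded below is in the limit point case at infinity.

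*The limit $u\to+\infty$.* Fix $c$ and write $n=-c+iy$. Then

$$\sum_NM_N(n)e^{u(N-n)}=\sum_N\omega_N\theta_N,$$

where

$$\omega_N=\frac{e^{u(N+c)}}{N!\,\Gamma(N+2c+1)},\qquad\theta_N=N!\,\Gamma(N+2c+1)M_N(n)e^{-iuy}.$$

The positive weights $\omega_N$ sum to $I_{2c}(2e^{u/2})\sim I_0(2e^{u/2})$. Since $\omega_N/\omega_{N-1}=e^u/[N(N+2c)]$, the normalized weights concentrate where $N^2e^{-u}\to1$.

By (23), $|\theta_N|\le\Gamma(2c+1)$. By (21), $\theta_N=[J(n)+o(1)](N^2e^{-u})^{iy}$ as $N\to\infty$. Hence $\sum_N\omega_N\theta_N/I_0(2e^{u/2})$ tends to $J(n)$, and is bounded uniformly in $y$. Dominated convergence in (22) proves (24).

*Growth.* The same bounds give $|\Delta(E)|\le\Gamma(2c+1)\beta_c(E)$ for every $c>0$. Taking $c=|E|^{1/2}$ shows that $\Delta$ is entire of order at most $3/2$. On the real axis $\Delta$ is real, and it is $O(e^{cE})$ for every $c>0$. So $\Delta(E)e^{nE}$ is integrable for $n<0$.

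*Inversion.* For real $n_0$, Eq. (24) and Fubini's theorem give

$$\int\Delta(E)e^{n_0E-\varepsilon E^2}dE=\frac1{2\pi i}\sqrt{\frac\pi\varepsilon}\int_{\mathrm{Re}\,n=-c}G(n)\,e^{(n-n_0)^2/4\varepsilon}dn .$$

The bound on $J$ after (21) says that $|G(x+iy)|\le G(x)e^{\kappa xy^2}$. For small $\varepsilon$ we may therefore move the contour to $\mathrm{Re}\,n=n_0$. The right side becomes $(4\pi\varepsilon)^{-1/2}\int G(n_0+iy)e^{-y^2/4\varepsilon}dy$, which tends to $G(n_0)$. This proves (6).

### IV. Wronskian identities

*Proof of (27).* If $Hy=Ey$, then $y(\cdot+2\pi ik)$ solves the equation at energy $E+2\pi ik$. It suffices to treat $k=0$ and arbitrary complex $E$. Put $\zeta=2e^{u/2}$ and $y=\zeta^{-1/2}\Phi(\zeta)$. The strip $0\le\mathrm{Im}\,u\le2\pi$ becomes $0\le\arg\zeta\le\pi$, and

$$\Phi''=(1+q)\Phi,\qquad q=-\frac{1/4+4(u+E)/\kappa}{\zeta^2}=O\Big(\frac{\ln|\zeta|}{|\zeta|^2}\Big).$$

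The Liouville–Green theorem [17] provides solutions $e^{\pm\zeta}(1+\epsilon_\pm)$ for which $|\epsilon_\pm|$ and $|\epsilon_\pm'|$ are at most $\exp(\int|q\,d\zeta|)-1$. The integral runs from $\mp\infty$ to $\zeta$ along a path on which $\mathrm{Re}\,\zeta$ is monotone. We follow the real axis and then the circle of radius $|\zeta|$, so the integral is $O(\ln|\zeta|/|\zeta|)$.

We thus obtain solutions $y_\pm\sim(2\pi\zeta)^{-1/2}e^{\pm\zeta}$ throughout the closed upper half-plane. Since $I_0(\zeta)\sim(2\pi\zeta)^{-1/2}e^\zeta$ as $\zeta\to+\infty$,

$$c_0(y_+)=1,\quad c_1(y_+)=0,\quad c_0(y_-)=0,\quad c_1(y_-)=-i,\quad W(y_+,y_-)=-\frac1{2\pi},$$

with the Wronskian taken in $u$. Equation (27) holds for this basis, and hence for all solutions.

Moreover, $\Delta(E)=c_0(\chi)$ vanishes exactly when $\chi$ is a multiple of $y_-$, that is, when $\chi\in L^2(\mathbb R)$. The potential in (4) tends to $+\infty$ at both ends, so $H$ is self-adjoint with an infinite discrete spectrum. The zeros of $\Delta$ are exactly these real eigenvalues.

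*Proof that $c_k(\psi)=p_k$.* As $u\to+\infty$,

$$\psi(u+2\pi ik)=O(e^{2u})+\int_0^1e^{2\pi ik\theta}\sum_{j\ge2}f(j+\theta)e^{u(j+\theta)}\,d\theta .$$

By (9) and Stirling's formula, $f(j+\theta)\sim P(-\theta)/[j!\,\Gamma(j+2\theta+1)]$ as $j\to\infty$, uniformly in $\theta$. Any fixed number of terms is negligible, so the sum is asymptotic to $P(-\theta)I_{2\theta}(2e^{u/2})\sim P(-\theta)I_0(2e^{u/2})$, again uniformly. Hence

$$c_k(\psi)=\int_0^1P(-\theta)e^{2\pi ik\theta}d\theta=p_k .$$

*Proof that $W(\chi,\psi)=-1/\kappa$ at $E=\ell$.* Let $u\to-\infty$ and put $X=-(u+\ell)/\kappa^{1/3}$. For any fixed $S>0$, the range $s>-S$ contributes $O(e^{S|u|})$ to $\psi$, which is negligible. Since $F_\alpha(\infty)=1$, Laplace's method gives

$$\psi(u)\sim\int_{-\infty}^0e^{(u+\ell)s+\kappa s^3/3}ds\sim\pi\kappa^{-1/3}\mathrm{Bi}(X).$$

So $\psi/\chi\sim\pi\,\mathrm{Bi}(X)/\mathrm{Ai}(X)\to\infty$. The $u$-derivative of the left side is $W/\chi^2\sim W\kappa^{2/3}/\mathrm{Ai}(X)^2$. That of the right side is $-\kappa^{-1/3}/\mathrm{Ai}(X)^2$. L'Hôpital's rule gives $W=-1/\kappa$.

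### V. Strong coupling

Fix $|s|<1/2$. By (17), (19) and (25), for every integer $j\ge1$,

$$1-\frac{s^2}{(s+j)^2}\le\frac{h(s+j-1)}{h(s+j)}\le1+\frac{\rho(s+j)}{\kappa(s+j)^2}.$$

We have $h(s+j)\to P(-s)$, and $C_\kappa/\kappa$ is bounded for $\kappa\ge1$. Multiplying over $j$ gives $\ln P(-s)=\ln h(s)+O(1)$, uniformly in $\kappa\ge1$.

By (S2), $z_0\sim\sqrt{\kappa/\pi}$, so $\ell=-\kappa/12+O(\ln\kappa)$. Also $1-F(\frac12-s)\le z_0\int_{1/2-s}^\infty g\to0$. Therefore $\ln h(s)=\kappa(s^3/3-s/12)+O(\ln\kappa)$, which is (11) with $n=-s$.

### VI. General confining potential

We prove Result 3. Order the charges and set $\eta_j=2\alpha N(w-x_j)$. With the stated choice of $w$,

$$\mathcal E=N^3V(w)+\sum_j\big[(2j-1-2n)\eta_j+U_N(\eta_j)\big],$$

where $U_N(\eta)=N^2[V(w-d)-V(w)+V'(w)d]$ and $d=\eta/(2\alpha N)$. By Taylor's theorem, $U_N(\eta)\ge\eta^2/\kappa_0$ with $\kappa_0=8\alpha^2/\inf V''$. Since $w\to w_c$, we also have $U_N(\eta)/\eta^2\to1/\kappa$ uniformly on bounded sets.

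Let $\mathbb E_0$ denote expectation for the density $N!^2e^{-\sum_j(2j-1)\eta_j}$ on $\eta_1>\dots>\eta_N>0$. Under it the gaps $\eta_j-\eta_{j+1}$ are independent exponential variables of rates $j^2$, a representation used in [7]. Put $X_N=2\sum_j\eta_j-2\ln N$ and

$$\mathcal A_N=e^{nX_N-\sum_jU_N(\eta_j)},\qquad\mathcal B_N=e^{nX_N-\sum_j\eta_j^2/\kappa}.$$

Then

$$Z_N(w)=\frac{N^{2n}e^{-N^3V(w)}}{N!\,(2\alpha N)^N}\;\mathbb E_0\mathcal A_N,\qquad\mathbb E_0\mathcal B_N=J_N(n).$$

The second moments of $\mathcal A_N$ and $\mathcal B_N$ are at most $J_N(2n)$ evaluated at the parameter $\kappa_0/2$. They are bounded, since (21) holds for every positive value of the parameter.

Minkowski's inequality gives $\mathbb E_0\eta_j^2\le2(\sum_{i\ge j}i^{-2})^2\le8/j^2$. So $\sum_j\eta_j^2$ is tight, and $\ln\mathcal A_N-\ln\mathcal B_N\to0$ in probability. Finally,

$$|\mathcal A_N-\mathcal B_N|\le(\mathcal A_N+\mathcal B_N)\min\big(1,|\ln\mathcal A_N-\ln\mathcal B_N|\big).$$

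By Cauchy–Schwarz, $\mathbb E_0|\mathcal A_N-\mathcal B_N|\to0$. Hence $\mathbb E_0\mathcal A_N\to e^{\kappa n^3/3}G(n)$, which is (12).
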